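# How Far Can a Convex Cost Function Move the Optimal Portfolio? Sharp Bounds for Normal Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shinzato and Yasuda studied portfolio optimization with an arbitrary cost function and argued for the conjecture of Konno and Yamazaki that the absolute deviation and mean-variance models have the same typical optimum. They did not determine how much the choice of cost can matter. We do so for $N\to\infty$ assets and $p$ periods of i.i.d. centered normal returns. We allow every convex cost that is symmetric in the periods, even one selected after seeing the data, provided that the portfolio does not attain its unconstrained minimum. Let $p/N\to\alpha>1$. Among even costs, the largest limiting angle from the mean-variance portfolio is attained by absolute deviation if $\alpha\le2$ and by maximal deviation if $\alpha\ge2$. Thus, for $\alpha\le2$, the conjecture fails by the largest amount possible in this class. The angle is nevertheless below $30^\circ$ for every $\alpha$. We also find the smallest true variance attainable by all costs and by monotone costs. Finally, whenever $p/N$ stays above a constant greater than one, the best even cost chosen with hindsight multiplies the excess variance of the mean-variance portfolio by $(1-\frac{\log p}{2N})_++o(1)$.

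## Introduction

Since the work of Markowitz [1], many cost functions have been proposed as substitutes for the variance. For centered normal returns, the usual ones select the same portfolio when the distribution is known, which was an argument of Konno and Yamazaki for the absolute deviation model [2]. Ciliberti and Mézard used replicas to treat a finite return set [3]. Shinzato and Yasuda then gave a belief propagation algorithm and a replica formula for a general cost, and argued that the absolute deviation and mean-variance portfolios remain asymptotically parallel [4]. However, these studies take one cost at a time, and do not show how good or how bad an optimal portfolio can become as the cost varies.

Much is now known about a cost fixed in advance, because the problem is equivalent to robust regression [5–7]. Those results already imply that the two models have different estimation errors, as simulations had indicated [8], and that the quadratic cost is the best fixed additive convex cost [9]. In penalized regression there are lower bounds for deterministic convex penalties [10] and results uniform in a tuning parameter [11]. The instability of coherent risk measures for $p<2N$ is also known [8,12].

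In this paper we prove that the replica formula holds for all convex costs on a single event, with no smoothness assumption. We then identify the even cost that moves the portfolio farthest, and we determine exactly when selecting an even cost with hindsight begins to help. To our knowledge, these three results are new.

Several ideas are borrowed. Our optimality certificate is that of stochastic dominance theory [13]. The first inequality of Lemma 1 is a version of a Wasserstein bound of Montanari and Zhou [14], and combining Gaussian comparison with duality goes back to Stojnic [15]. The endpoint $\log p=2N$ in Theorem 4 is the known threshold at which the convex hull of a random walk absorbs the origin [16].

## Model Setting

Let $x_1,\dots,x_p$ be independent $N(0,\Sigma)$ returns of $N<p$ assets, with $\Sigma$ positive definite. A portfolio $w$ satisfies $\sum_kw_k=N$ and has losses $r_\mu=-w^{\rm T}x_\mu/\sqrt N$. Let $w_0$ minimize the true variance and let $w_{\rm MV}$ minimize $\sum_\mu r_\mu^2$. We study
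$$q(w)=\frac{w^{\rm T}\Sigma w}{w_0^{\rm T}\Sigma w_0}$$
and the angle $\theta(w)$ between $w$ and $w_{\rm MV}$ in the inner product given by $\Sigma$. For $\Sigma=I$, these are the overlap parameter and the angle considered in [4].

The vector $w-w_0$ is $\Sigma$-orthogonal to $w_0$. In orthonormal coordinates and suitable units, therefore,
$$r=z+Y\Delta,\qquad q=1+|\Delta|^2,\qquad \Delta\in\mathbb R^{N-1},$$
where $z\in\mathbb R^p$ and $Y\in\mathbb R^{p\times(N-1)}$ have independent standard normal entries.

A *cost* is a convex function $F:\mathbb R^p\to\mathbb R$ that is invariant under permutations of the periods. It is *even* if it is also invariant under changing the sign of any coordinate, and *monotone* if it is nondecreasing in each coordinate. Absolute deviation $\sum|r_\mu|$ and maximal deviation $\max|r_\mu|$ are even. Expected shortfall and all other law-invariant coherent risk measures are monotone.

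We call $w$ *efficient* if it minimizes $F(r)$ for some cost with $F(r(w))>\inf_{\mathbb R^p}F$. Without this condition, a constant cost would make every portfolio efficient. The cost may depend on the data and on $\Sigma$ in any way.

Let $Z$ denote both a standard normal variable and the identity function. Write $\varphi$ for its density, $H(t)=P(Z>t)$, and $\langle f,g\rangle=E f(Z)g(Z)$, with norm $\|\cdot\|$. For $a\in\mathbb R^p$, let $f_a$ be the nondecreasing function such that $f_a(Z)$ has the empirical distribution of $a$. The *profile* of a portfolio is
$$\psi_w=Z-f_{r(w)}/\sqrt{q(w)},$$
the difference between its standardized true and in-sample loss quantiles. Let $\mathcal K$ be the set of Lipschitz functions with
$$0\le\psi'\le1,\qquad E\psi'(Z)=\langle Z,\psi\rangle=1/\alpha,\qquad \alpha\|\psi\|^2\le1 .$$
Limits of random quantities are in probability, and "with high probability" means on events whose probability tends to one.

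**Theorem 1.** *Let $N\to\infty$, $p/N\to\alpha\in(1,\infty)$ and $\varepsilon>0$.*

*(a) With high probability, every efficient $w$ admits $\psi\in\mathcal K$ such that*
$$\|\psi_w-\psi\|\le\varepsilon,\qquad \bigl|1/q(w)-(1-\alpha\|\psi\|^2)\bigr|\le\varepsilon. \tag{1}$$
*Here $\psi$ can be taken odd if the cost is even, and nonnegative if it is monotone. If also $q(w)\le1/\varepsilon$, then*
$$\left|\cos\theta(w)-\sqrt{\frac{\alpha}{(\alpha-1)q(w)}}\right|\le\varepsilon. \tag{2}$$

*(b) For each $\psi\in\mathcal K$ with $\alpha\|\psi\|^2<1$, there is a deterministic cost whose minimizers, with high probability, exist, are efficient and satisfy (1). It is even if $\psi$ is odd, and monotone if $\psi\ge0$.*

The proof is in Appendix A. The second relation in (1) is the replica formula $q=(1-\delta/(\alpha\eta^2))^{-1}$ of [4], with $\delta/\eta^2=\|\psi\|^2/\langle Z,\psi\rangle^2$. The theorem turns questions about all costs into extremal problems on $\mathcal K$.

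## Application

We begin with the conjecture of Konno and Yamazaki. For $t>0$, put
$$\kappa(t)=\frac{\varphi(t)}{H(t)}-t,\qquad \Gamma(t)=\frac{t\,\kappa(t)}{1-2H(t)}.$$

**Theorem 2.** *Let $N\to\infty$ and $p/N\to\alpha\in(1,\infty)$, and define $t$ by $2H(t)=\min\{1/\alpha,1-1/\alpha\}$. Over portfolios efficient for an even cost,*
$$\sup\theta(w)\to\arccos\sqrt{\Gamma(t)},\qquad \sup q(w)\to\frac{\alpha}{(\alpha-1)\Gamma(t)}.$$
*Both limits are attained by absolute deviation if $\alpha\le2$, and by maximal deviation if $\alpha\ge2$. Moreover, $3/4<\Gamma(t)<1$, so the limiting angle lies strictly between $0^\circ$ and $30^\circ$.*

The proof is in Appendix B. At $\alpha=2$, the angle is about $26.2^\circ$. Numerically, its largest value is about $29.5^\circ$, reached by absolute deviation near $\alpha=1.21$ and by maximal deviation near $\alpha=5.7$.

The discrepancy with [4] comes from the approximation $m_{u\mu}\simeq-h_{u\mu}/\tilde\chi_{u\mu}$ made there. It holds only for $|h_{u\mu}|<\beta\tilde\chi_{u\mu}$, and this threshold stays finite at low temperature. Beyond it the message saturates.

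We next bound the improvement available from any cost.

**Theorem 3.** *Let $N\to\infty$ and $p/N\to\alpha\in(1,\infty)$. Over all efficient portfolios, $\inf q\to\alpha/(\alpha-1)$. If $\alpha<2$, then with high probability no portfolio is efficient for a monotone cost. If $\alpha>2$, then over monotone costs*
$$\inf q\to\frac{\alpha}{\alpha-2},$$
*and the coherent risk measure $\sqrt{2\pi}\,\langle f_r,Z_+\rangle$ attains this limit.*

Thus requiring monotonicity has the same effect as discarding half of the periods. The proof is at the end of Appendix A.

The value $\alpha/(\alpha-1)$ is that of $w_{\rm MV}$, so hindsight gains nothing at fixed $\alpha$. The last theorem, proved in Appendix C, shows how long this remains true.

**Theorem 4.** *Let $N\to\infty$, with $\alpha=p/N$ arbitrary subject to $\liminf\alpha>1$. Let $q_{\min}$ be the infimum of $q$ over portfolios efficient for an even cost. Then*
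$$(\alpha-1)(q_{\min}-1)-\Bigl(1-\frac{\log p}{2N}\Bigr)_+\to0 .$$

Even an investor who knows $\Sigma$, and searches all even costs for the best one, needs exponentially many periods to remove a fixed fraction of the mean-variance error.

## Conclusion

For centered normal returns and proportionally many periods, we have determined the range of behavior that a convex cost can produce. The conjecture of Konno and Yamazaki holds to within $30^\circ$ for every even cost, yet for $\alpha\le2$ absolute deviation is the extreme case of its failure. These bounds concern the optimizers themselves, so they apply to belief propagation and to any other method that finds them. Nonzero means, non-normal returns, and penalties or further constraints on $w$ are not covered.

## Appendix A: Proof of the Uniform Replica Formula

**Preliminaries.** The rearrangement inequality gives $a\cdot b/p\le\langle f_a,f_b\rangle$, with equality for similarly ordered vectors. Hence $\|f_a-f_b\|\le|a-b|/\sqrt p$.

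If $w$ is efficient, there is a *certificate* $u\in\partial F(r)$ with
$$u\ne0,\qquad Y^{\rm T}u=0.$$
For each symmetry $\pi$ of $F$, we have $u\cdot(\pi r-r)\le F(\pi r)-F(r)=0$. Thus $u$ and $r$ are similarly ordered. For an even cost, one signed permutation makes both nonnegative and nonincreasing. For a monotone cost, $u\ge0$.

We use two comparison theorems. Let $G\in\mathbb R^{l\times k}$, $\xi\in\mathbb R^l$ and $\zeta\in\mathbb R^k$ be independent and standard normal. Gordon's min-max theorem [17] gives, for a compact set $T$ of triples $(x,v,c)$,
$$P\Bigl(\min_T\,[\,|Gx-v|-c\,]\le0\Bigr)\le2P\Bigl(\min_T\,\bigl[\,\bigl||x|\xi-v\bigr|-\zeta\cdot x-c\,\bigr]\le0\Bigr). \tag{3}$$
For compact convex $U$ and linear $c$, its converse [18] gives
$$P\Bigl(\min_U\,[\,|Gx|-c(x)\,]>0\Bigr)\le2P\Bigl(\min_U\,[\,(|x||\xi|-\zeta\cdot x)_+-c(x)\,]\ge0\Bigr). \tag{4}$$
We apply these conditionally on $z$, with $G=Y$ or $Y^{\rm T}$, and call the auxiliary vectors $g\in\mathbb R^p$ and $h\in\mathbb R^{N-1}$.

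For a portfolio, write $c=q^{-1/2}$ and $\sigma=\sqrt{1-c^2}$.

**Lemma 1.** *If $p/N\to\alpha\in(1,\infty)$, there are $\varepsilon_N\to0$ such that, with high probability,*
$$\|\psi_w\|\le\sigma/\sqrt\alpha+\varepsilon_N\quad\text{for all }w, \tag{5}$$
$$\langle f_u,Z\rangle\ge\sqrt{(u\cdot z/p)^2+\|f_u\|^2/\alpha}-\varepsilon_N\|f_u\|\quad\text{whenever }Y^{\rm T}u=0. \tag{6}$$

*Proof.* It suffices to treat a fixed $\varepsilon>0$. We have $|h|/\sqrt p\to\alpha^{-1/2}$ and
$$\delta_p:=\sup_{a^2+b^2=1}\|f_{az+bg}-Z\|\to0.$$
Indeed, pointwise convergence is the law of large numbers in Wasserstein distance, and the expression is Lipschitz in $(a,b)$ with constant $(|z|+|g|)/\sqrt p$.

For (5), take all triples $(x,\tilde r-cz,0)$ with
$$c^2+|x|^2=1,\qquad |\tilde r|\le3\sqrt p,\qquad \|f_{\tilde r}-Z\|\ge|x|/\sqrt\alpha+\varepsilon.$$
The matrix $(z,Y)$ has norm at most $3\sqrt p$ with high probability. A portfolio violating (5) then gives such a triple, with $x=c\Delta$ and $\tilde r=cr$, at which the left objective in (3) vanishes. But the right objective is at least
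$$\sqrt p\,(\|f_{\tilde r}-Z\|-\delta_p)-|h||x|\ge\sqrt p\,(\varepsilon-o(1))>0.$$

For (6), take all $u$ with $|u|=\sqrt p$ and $\langle f_u,Z\rangle+\varepsilon\le\sqrt{m^2+1/\alpha}$, where $m=u\cdot z/p$. Rearrangement gives
$$\sqrt{m^2+(u\cdot g/p)^2}\le\langle f_u,Z\rangle+\delta_p .$$
When $\delta_p<\varepsilon$, this forces $|u\cdot g|/p\le\alpha^{-1/2}-\varepsilon+\delta_p$. Hence $|u||h|-g\cdot u>0$ throughout the set with high probability. By (3), the set misses $\ker Y^{\rm T}$ with high probability. ∎

**Proof of Theorem 1(a).** Let $\Delta_{\rm MV}=-(Y^{\rm T}Y)^{-1}Y^{\rm T}z$ and $z'=z+2Y\Delta_{\rm MV}$. Given $Y$, the map $z\mapsto z'$ is orthogonal, so $(z',Y)$ has the law of $(z,Y)$. We work on the event that Lemma 1 holds for both data sets. It suffices to show that every sequence of such data and efficient portfolios has a subsequence along which the assertions hold with errors tending to zero.

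Normalize the certificate by $\|f_u\|=1$, and set $m=u\cdot z/p$ and $b=\langle f_u,Z\rangle$. Since $u$ and $r$ are similarly ordered and $u\cdot r=u\cdot z$, we have $\langle f_u,Z-\psi_w\rangle=cm$. Lemma 1 and Cauchy–Schwarz give
$$\sqrt{m^2+1/\alpha}-o(1)\le b=cm+\langle f_u,\psi_w\rangle\le cm+\frac{\sigma}{\sqrt\alpha}+o(1)\le\sqrt{m^2+1/\alpha}+o(1).$$
Every inequality is therefore asymptotically an equality. With $\tilde\psi=\sigma f_u/\sqrt\alpha$, it follows that
$$\|\psi_w-\tilde\psi\|\to0,\qquad \alpha\langle Z,\tilde\psi\rangle=\sqrt\alpha\,\sigma b\to1,\qquad \alpha\|\tilde\psi\|^2=1-1/q.$$

The functions $\tilde\psi$ and $\tilde f=cf_r$ are nondecreasing and bounded in $L^2$, hence locally bounded, and their sum tends to $Z$ in $L^2$. By Helly's theorem, along a subsequence,
$$(\tilde\psi,\tilde f)\to(\psi,Z-\psi)\quad\text{pointwise}, \tag{7}$$
with both limits nondecreasing. The increments of $\tilde\psi$ are bounded by those of $\tilde\psi+\tilde f$, so $\tilde\psi^2$ is uniformly integrable. Thus (7) also holds in $L^2$, which proves $\psi\in\mathcal K$ and (1).

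A monotone cost gives $\psi\ge0$. An even cost gives $(r_\mu+r_\nu)(u_\mu+u_\nu)\ge0$ for all $\mu,\nu$. Passing to the limit at the points $y$ and $-y$ yields $-(\psi(y)+\psi(-y))^2\ge0$, so $\psi$ is odd.

For the angle, note that $\Delta'=\Delta-2\Delta_{\rm MV}$ is efficient for $(z',Y)$ and has the same loss vector $r$. Put $q'=1+|\Delta'|^2$. By (1), both $\langle f_r,Z\rangle/\sqrt q$ and $\langle f_r,Z\rangle/\sqrt{q'}$ tend to $1-1/\alpha$. For bounded $q$, therefore,
$$q'-q=4\bigl(|\Delta_{\rm MV}|^2-\Delta\cdot\Delta_{\rm MV}\bigr)\to0.$$
The normalized inner product of $w$ and $w_{\rm MV}$ is thus $1+\Delta\cdot\Delta_{\rm MV}=q(w_{\rm MV})+o(1)$. For $w_{\rm MV}$ the certificate is proportional to $r$, so (7) gives $\psi=Z/\alpha$ and $q(w_{\rm MV})\to\alpha/(\alpha-1)$. This proves (2). ∎

**Proof of Theorem 1(b).** Divide $\mathbb R$ into $p$ consecutive intervals of equal normal probability. Let $a_k$ and $d_k$ be the integrals of $\psi\varphi$ and $(Z-\psi)\varphi$ over the $k$th interval. Define
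$$F(r)=\max_\pi a\cdot\pi r,$$
using signed permutations if $\psi$ is odd and permutations otherwise. Put $\sigma_*=\sqrt\alpha\|\psi\|<1$ and $c_*=\sqrt{1-\sigma_*^2}$. Since $F(r)\ge\langle f_r,\psi\rangle$, (5) gives
$$\alpha cF(r)\ge1-\alpha\langle\psi_w,\psi\rangle\ge1-\sigma\sigma_*-o(1). \tag{8}$$
The objective is thus coercive and positive. Minimizers exist, and they are efficient because $F(0)=0$.

At a minimizer, take $u/p\in\partial F(r)$ with $Y^{\rm T}u=0$. Then $F(r)=u\cdot z/p$, and $u/p$ lies in the convex hull of the orbit of $a$. In particular, $\|f_u\|\le\|\psi\|$. Both $a$ and $d$ are nondecreasing, and both are antisymmetric when $\psi$ is odd. Hence
$$\langle f_u,Z-\psi\rangle\le p\,a\cdot d\to\langle\psi,Z-\psi\rangle=c_*^2/\alpha.$$
By (6) and Cauchy–Schwarz,
$$\langle f_u,Z\rangle\ge c_*F(r)+\|\psi\|\|f_u\|-o(1)\ge c_*F(r)+\langle f_u,\psi\rangle-o(1).$$
Therefore $\alpha F(r)\le c_*+o(1)$. Now (8) forces $cc_*+\sigma\sigma_*\to1$, so $\sigma\to\sigma_*$ and $\alpha\langle\psi_w,\psi\rangle\to\sigma_*^2$. Together with (5), this gives $\psi_w\to\psi$. ∎

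**Proof of Theorem 3.** For $\psi\in\mathcal K$, we have $1/\alpha=\langle Z,\psi\rangle\le\|\psi\|$. By (1), this gives the first bound, which $w_{\rm MV}$ attains. If $\psi\ge0$, then $1/\alpha\le\langle Z_+,\psi\rangle\le\|\psi\|/\sqrt2$, so $\alpha\|\psi\|^2\ge2/\alpha$. This is impossible in $\mathcal K$ for $\alpha<2$. For $\alpha>2$, equality holds at $\psi=2Z_+/\alpha\in\mathcal K$. The cost constructed above for this $\psi$ is a positive multiple of $\langle f_r,Z_+\rangle$. ∎

## Appendix B: The Conjecture of Konno and Yamazaki

Define
$$s_t(y)=\operatorname{sgn}(y)(|y|-t)_+,\qquad c_t(y)=y-s_t(y).$$

**The two models.** Both deviations are norms, and almost surely no portfolio has $r=0$. Their minimizers therefore exist and are efficient.

For absolute deviation, $u_\mu$ is constant wherever $r_\mu>0$. By (7), $\psi$ is constant on the half-line where $y-\psi(y)>0$. Since $\psi\in\mathcal K$ is odd, $\psi=c_t$ with $1-2H(t)=1/\alpha$. For maximal deviation, $r_\mu$ is constant wherever $u_\mu>0$, which similarly gives $\psi=s_t$ with $2H(t)=1/\alpha$.

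Using $\|s_t\|^2=2(1+t^2)H(t)-2t\varphi(t)$, we obtain in both cases
$$\frac{\alpha}{\alpha-1}\bigl(1-\alpha\|\psi\|^2\bigr)=\Gamma(t).$$
This is less than one because $\psi$ is not linear. By Theorem 1, Theorem 2 now follows from the next two lemmas. The first also makes $q$ bounded over even costs, so that (2) applies.

Both proofs use that $t\kappa(t)=1-E[(Z-t)^2\mid Z>t]$ is increasing. This holds because the excess $Z-t$ has conditional density proportional to $e^{-tx-x^2/2}$, which decreases stochastically in $t$.

**Lemma 2.** *Among odd $\psi$ with $0\le\psi'\le1$ and $E\psi'=\gamma\in(0,1)$, the norm $\|\psi\|$ is maximized by some $s_t$ if $\gamma\le1/2$, and by some $c_t$ if $\gamma\ge1/2$.*

*Proof.* We maximize $Q=\int_0^\infty\psi^2\varphi$.

*Step 1: reduction to finitely many switches.* Partition the half-line into short intervals and a distant tail. On each piece, replace $\psi'$ by the indicator of a subinterval with the same integral against $\varphi$. The resulting functions approximate $\psi$ locally uniformly and are bounded by $y$, so their values of $Q$ converge. It therefore suffices to treat slopes in $\{0,1\}$ with at most $k$ switches. For fixed $k$, a maximizer exists by compactness, with switch points allowed in $[0,\infty]$.

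*Step 2: a maximizer has one switch.* Suppose that it has consecutive switches $0<a<b<\infty$. Replacing $(\psi,\gamma)$ by $(Z-\psi,1-\gamma)$ changes $Q$ by a constant, so we may assume that $\psi$ is flat on $[a,b]$.

Write $\varphi_a=\varphi(a)$, and similarly for other functions. Move $a$ and $b$ to the right at speeds $1/\varphi_a$ and $1/\varphi_b$, which preserves the constraint. Let
$$W(y)=\varphi(y)^{-1}\int_y^\infty\psi\varphi,\qquad\text{so that}\quad W'=yW-\psi,$$
and let $P=H_a-H_b$. Differentiation along the motion gives
$$\frac{\dot Q}{2}=W(a)-W(b),\qquad
\frac{\ddot Q}{2}=\frac{P}{\varphi_a^2}+H_b\Bigl(\frac1{\varphi_b}-\frac1{\varphi_a}\Bigr)^2+\frac{W'(a)}{\varphi_a}-\frac{W'(b)}{\varphi_b}.$$
At a maximum, $W(a)=W(b)=:\omega$. The value of $\psi$ on $[a,b]$ is then $\omega\bar y$, where $\bar y=(\varphi_a-\varphi_b)/P$ is the conditional mean of $Z$ on that interval. With $d_1=\bar y-a$, $d_2=b-\bar y$ and $\rho=\varphi_b/\varphi_a$, we obtain
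$$\frac{\varphi_b\ddot Q}{2}=\frac{\rho P}{\varphi_a}+(1-\rho)^2\frac{H_b}{\varphi_b}-\omega(\rho d_1+d_2).$$

We bound the three terms. Integration by parts gives
$$0<\int_a^b(y-\bar y)^2\varphi=P-d_1\varphi_a-d_2\varphi_b,\qquad
0<\int_b^\infty(y-b-\kappa_b)^2\varphi=H_b-\kappa_b\varphi_b.$$
Since $\psi'\le1$, we also have $\omega\varphi_b\le H_b(\omega\bar y+\kappa_b)$. As $\varphi_b=H_b(b+\kappa_b)$, this says that $\omega\le\kappa_b/(d_2+\kappa_b)<1$. Consequently,
$$\frac{\varphi_b\ddot Q}{2}>\rho^2d_2+(1-\rho)^2\kappa_b-\frac{d_2\kappa_b}{d_2+\kappa_b}\ge0,$$
by Cauchy–Schwarz. This contradicts maximality. Only $s_t$ and $c_t$ remain.

*Step 3: comparison of the two candidates.* Let $2H(t)=\gamma=1-2H(t')$ and $D(\gamma)=\|s_t\|^2-\|c_{t'}\|^2$. Then $D(1-\gamma)=-D(\gamma)$ and $D(0+)=D(1/2)=0$. We must show that $D\ge0$ on $(0,1/2)$. Differentiation gives
$$\frac{D'}2=\frac{H(t)\kappa(t)}{\varphi(t)}-\frac{t'H(t')}{\varphi(t')},\qquad D''=L(t)-L(t'),$$
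where
$$L(t)=\frac{(1+t^2)H(t)-t\varphi(t)}{\varphi(t)^2}=\sqrt{2\pi}\int_0^\infty x^2e^{t^2/2-tx-x^2/2}\,dx$$
is convex.

For $t\ge1.6$, the ratio $\kappa/\varphi=t\kappa/(t\varphi)$ is increasing and exceeds $3.8$. In this range $t'<0.14$ and $t'\varphi(t')\le H(t)$, so
$$\frac{t'H(t')}{\varphi(t')}\le\frac{H(t)}{2\varphi(0.14)^2}<3.3\,H(t).$$
Thus $D'>0$ on $(0,2H(1.6)]$.

Now let $H(t_0)=1/4$, so that $t_0=0.6744\ldots$. We have $L(1.6)<1.44<1.47<L(t_0)$. Convexity gives $L(t)\le L(t_0)\le L(t')$ for $t'\le t_0\le t\le1.6$. Hence $D$ is concave on $[2H(1.6),1/2]$. It is nonnegative at both ends, and so throughout. ∎

**Lemma 3.** *$\Gamma(t)>3/4$ for all $t>0$.*

*Proof.* The function $\kappa$ is convex and decreasing [19], with $\kappa'=(t+\kappa)\kappa-1$, and $1-2H$ is concave on $[0,\infty)$. Taking tangents at $\tau$, we bound $t\kappa(t)-\frac34(1-2H(t))$ from below by the concave quadratic
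$$A_\tau(t)=t\,[\kappa(\tau)+\kappa'(\tau)(t-\tau)]-\tfrac34\,[1-2H(\tau)+2\varphi(\tau)(t-\tau)].$$
On $(0,0.5]$, we have $A_0(t)\ge t(0.199-0.364t)>0$. On each interval below, it suffices to check the endpoints.

| $\tau$ | $\kappa(\tau)$ | $\kappa'(\tau)$ | Interval | Lower bounds for $A_\tau$ at the endpoints |
|---|---|---|---|---|
| 0.80 | 0.5674 | −0.2241 | [0.5, 1.0] | 0.015, 0.003 |
| 1.15 | 0.4965 | −0.1824 | [1.0, 1.3] | 0.007, 0.001 |
| 1.45 | 0.4463 | −0.1538 | [1.3, 1.6] | 0.001, 0.005 |
| 1.80 | 0.3973 | −0.1270 | [1.6, 2.1] | 0.003, 0.022 |

The last tangent also gives $2.1\,\kappa(2.1)>0.754$. Since $t\kappa(t)$ increases, this covers $t\ge2.1$. ∎

## Appendix C: The Value of Hindsight

We prove Theorem 4 along subsequences. If $\alpha$ has a finite limit, Theorem 3 and the value of $q(w_{\rm MV})$ suffice. We may therefore assume that $\alpha\to\infty$ and $(\log p)/N\to\lambda\in[0,\infty]$. Below, $C$ is an absolute constant and $\ell$ is a factor between $1$ and $C(\log\alpha)^C$. Both may change from line to line.

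Two standard facts hold with high probability.

- **(S)** For every $m$, every $m$ rows of $(z,Y)$ have operator norm at most $2\sqrt N+C\sqrt{m\log(ep/m)}$. This follows from the Gaussian norm bound and a union bound.
- **(V)** For every Boolean combination $A$ of five half-spaces in $\mathbb R^N$, the number of rows in $A$ differs from $pP(A)$ by at most $\ell(\sqrt{NpP(A)}+N)$. This is the relative Vapnik–Chervonenkis inequality [20, Theorem 5.1], since the logarithm of the growth function is $O(N\log\alpha)$.

Let $u^k$ maximize $u\cdot r$ among vectors with $k$ entries $\pm1$ and the rest zero, with ties broken arbitrarily. Let $u_0^k$ be the corresponding vector for $z$, and put $k_0=N\alpha^{-1/32}$.

**Lemma 4.** *With high probability, for all $|\Delta|\le3\alpha^{-1/2}$, all $k\ge k_0$ and all choices of $u^k$,*
$$|u^k-u_0^k|\le\alpha^{-1/70}\sqrt k,\qquad
\bigl|Y^{\rm T}(u^k-u_0^k)-(z\cdot u_0^k)\Delta\bigr|\le\alpha^{-1/70}\sqrt{Nk}.$$

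*Proof. Case 1: $k\le N\alpha^{1/32}$.* Put $\eta=\alpha^{-1/4}$, and call $\mu$ bad if $|(Y\Delta)_\mu|>\eta$ and good otherwise. If $b$ indices are bad, (S) gives
$$\eta\sqrt b\le3\alpha^{-1/2}\bigl(2\sqrt N+C\sqrt{b\log(ep/b)}\bigr),$$
and hence $b\le CN\alpha^{-1/2}$.

Define $v_0$ by $pH(v_0)=N\alpha^{1/32}$. With high probability, at least $N\alpha^{1/32}$ of the $|z_\mu|$ exceed $v_0$. The expected number of pairs of values $|z_\mu|$ above $v_0-2\eta$ and within $4\eta$ of each other is at most $\ell N^2\alpha^{-3/16}$. By Markov's inequality, with high probability every window of length $4\eta$ in this region contains at most $1+N\alpha^{-1/12}$ values.

Let $S$ and $S_0$ be the supports of $u^k$ and $u_0^k$, and let $m=|S\setminus S_0|$. If $m>b$, both set differences contain good indices. For good $\mu\in S\setminus S_0$ and $\nu\in S_0\setminus S$, we have $|z_\mu|\le|z_\nu|\le|z_\mu|+2\eta$. Thus at least $2m-b\ge m+1$ values lie within $2\eta$ of the $k$th largest, and $m\le N\alpha^{-1/12}$.

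Good indices in $S\cap S_0$ keep their signs. In either event, therefore, $u^k-u_0^k$ has at most $CN\alpha^{-1/12}$ nonzero entries, and its norm is at most $C\alpha^{-5/192}\sqrt k$. By (S), applying $Y^{\rm T}$ multiplies this norm by at most $C\sqrt N$. Also by (S), $z\cdot u_0^k\le\ell\alpha^{1/64}\sqrt{Nk}$, so the term containing $\Delta$ is negligible.

*Case 2: $k>N\alpha^{1/32}$.* Let $v$ be the $(k+1)$th largest $|z_\mu|$, or zero if $k=p$. Put $J(x)=\operatorname{sgn}(x)\mathbf 1\{|x|>v\}$, so that $u_0^k=J(z)$. By (V), $2pH(v)\sim k$, whence $v\le\ell$ and $p\varphi(v)\le\ell k$. Set
$$B=\sqrt{Nk\alpha^{-1/2}}+N\le2\alpha^{-1/64}\sqrt{Nk}.$$

For a fresh row $(\zeta,y)$, let $A=\{J(\zeta+\Delta\cdot y)\ne J(\zeta)\}$. Splitting according to whether $|\Delta\cdot y|$ exceeds $|\Delta|\log\alpha$ gives $pP(A)\le\ell k\alpha^{-1/2}$. By (V), $J(r)$ and $J(z)$ differ in at most $\ell(k\alpha^{-1/2}+B)$ places, and their support sizes differ by at most
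$$2p\,|H(v/\sqrt q)-H(v)|+\ell B\le\ell B.$$
The supports of $u^k$ and $J(r)$ are nested and their signs agree, so these two vectors differ in at most $\ell B$ places. This proves the first inequality. By (S), it also gives $|Y^{\rm T}(u^k-J(r))|\le\ell B$.

For a unit vector $\vartheta$, write
$$\vartheta\cdot y=\int_0^\infty\bigl(\mathbf 1\{\vartheta\cdot y>\tau\}-\mathbf 1\{\vartheta\cdot y<-\tau\}\bigr)\,d\tau.$$
For $\tau\le\log\alpha$, apply (V) to these half-spaces intersected with each subset of $A$ on which $J(\zeta+\Delta\cdot y)-J(\zeta)$ takes a given value. The total deviation is at most $\ell B$. The range $\tau>\log\alpha$ contributes at most $N$ to the expected sum. It contributes at most $\ell N$ to the sample sum, because (V) allows only $\ell N$ such rows and (S) bounds their norm. Taking the supremum over $\vartheta$, and computing the expectation by Gaussian integration by parts, gives
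$$\Bigl|Y^{\rm T}(J(r)-J(z))-\frac{2p\,\varphi(v/\sqrt q)}{\sqrt q}\,\Delta\Bigr|\le\ell B.$$
The same argument gives $|z\cdot J(z)-2p\varphi(v)|\le\ell\sqrt{Nk}$. The coefficient of $\Delta$ above differs from $2p\varphi(v)$ by at most $\ell k/\alpha\le\ell N$. This proves the second inequality. ∎

**The cone of certificates.** A certificate for an even cost has the form $u=\sum_kb_ku^k$, with $b_k\ge0$ and nested $u^k$. Summation by parts and Cauchy–Schwarz give
$$\sum_{k\ge k_0}b_k\sqrt k\le\bigl(1+\sqrt{\log(p/k_0)}\bigr)|u|\le\ell|u|. \tag{9}$$

Let $\mathcal C$ be the cone generated by the $u_0^k$, and let $\Pi$ be the projection of $g$ onto it. Up to a signed permutation, $\mathcal C=\{u_1\ge\dots\ge u_p\ge0\}$. It is known that $E|\Pi|^2=\frac12\sum_{k\le p}1/k$ [21]. Gaussian concentration then gives $|\Pi|^2=\frac12\log p+O_P(\sqrt{\log p})$.

In these coordinates, the min-max formula for isotonic regression gives
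$$0\le\Pi_k\le\max_{j\ge k}|g_1+\dots+g_j|/j.$$
Doob's inequality bounds the mean of the right side by $2/\sqrt k$. Hölder's inequality with exponents $3$ and $3/2$ now yields $0\le z\cdot\Pi=O_P(\sqrt p)$.

Fix $t\in(0,2]$, and put $x=t\alpha^{-1/2}z\in\mathcal C$ and $M=t^2N+\frac12\log p$. Both $x\cdot\Pi$ and $x\cdot g$ are $O_P(\sqrt N)$, and $g\cdot\Pi=|\Pi|^2$. Therefore
$$|\Pi+x|^2\sim M,\qquad (g+x)\cdot(\Pi+x)\sim M. \tag{10}$$

**Lower bound.** Let $t^2<1-\lambda/2$. Suppose that a portfolio with $|\Delta|\le t\alpha^{-1/2}$ is efficient for an even cost, with unit certificate $\sum_kb_ku^k$. Put
$$u'=\sum_{k<k_0}b_ku^k,\qquad u''=\sum_{k\ge k_0}b_ku_0^k.$$
Then $u'$ has fewer than $k_0$ nonzero entries, $u''\in\mathcal C$, and both have norm at most one. Lemma 4 and (9) give, for a deterministic $\varepsilon_N\to0$,
$$|u'+u''|\ge1-\varepsilon_N,\qquad |Y^{\rm T}(u'+u'')|\le x\cdot u''+\varepsilon_N\sqrt N. \tag{11}$$

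Apply (3) to all pairs $(u',u'')$ with these properties other than the last inequality. This set depends only on $z$. On it, $g\cdot u'=o_P(\sqrt N)$ uniformly, because $k_0\log(ep/k_0)=o(N)$. Also $g\cdot u''\le\Pi\cdot u''$. The auxiliary objective is thus at least
$$(1-\varepsilon_N)|h|-|\Pi+x|-o_P(\sqrt N)=\sqrt N\,\bigl(1-\sqrt{t^2+\lambda/2}-o_P(1)\bigr)>0.$$
Hence, with high probability, no pair satisfies (11), and $\alpha(q_{\min}-1)\ge t^2$.

**Upper bound.** If $\lambda=0$, we use $w_{\rm MV}$. Since $Y^{\rm T}Y/p\to I$ in operator norm and $|Y\Delta_{\rm MV}|^2$ is $\chi^2_{N-1}$, we have $\alpha|\Delta_{\rm MV}|^2\to1$.

Let $\lambda>0$, so that eventually $k_0<1$, and take $t^2>(1-\lambda/2)_+$. Apply (4) with $c(u)=x\cdot u$ and
$$U=\{u\in\mathcal C:\ |u|\le1,\ z\cdot u\ge\sqrt p/\log\alpha\}.$$
By (10) and $M/N=O(\log\alpha)$, the vector $\hat u=(\Pi+x)/|\Pi+x|$ belongs to $U$ with high probability. Its auxiliary value is
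$$\max\{|h|-(g+x)\cdot\hat u,\ -x\cdot\hat u\},$$
which is negative because $\liminf M/N>1$. So with high probability there is $u_0=\sum_kb_ku_0^k\in U$ with $|Y^{\rm T}u_0|\le x\cdot u_0$. The vector $\Delta_*=-Y^{\rm T}u_0/(z\cdot u_0)$ then has norm at most $t\alpha^{-1/2}$.

Choose the even cost
$$F(r)=\sum_kb_k\times(\text{sum of the $k$ largest }|r_\mu|).$$
It is a norm, so its minimizers exist and are efficient. By Lemma 4 and (9), at every $|\Delta|\le3\alpha^{-1/2}$ the objective has a subgradient within $\ell\alpha^{-1/70}\sqrt N$ of $(z\cdot u_0)(\Delta-\Delta_*)$.

Fix $\delta\in(0,1)$. On the sphere $|\Delta-\Delta_*|=\delta\alpha^{-1/2}$, the latter vector has length at least $\delta\sqrt N/\log\alpha$, so the subgradient points strictly outward. By convexity, every minimizer lies in the enclosed ball. Thus $\alpha(q_{\min}-1)\le(t+\delta)^2$ with high probability. Letting $\delta\downarrow0$ and $t^2\downarrow(1-\lambda/2)_+$ completes the proof. ∎
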